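\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\coop}{\mathit{coop}}
\newcommand{\init}{\mathit{init}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{A Short Soundness Proof for the Game Abstraction of\\ Stochastic Linear Systems with GR(1) Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the algorithm of Svore\v{n}ov\'a, K\v{r}et\'insk\'y, Chmel\'ik, Chatterjee, \v{C}ern\'a and Belta for almost-sure control of a stochastic linear system from a GR(1) specification. Its main guarantee is that every initial state it classifies is classified correctly, that satisfying states come with witness strategies, and that the answer is exact upon termination. We give a short, complete proof in the original setting: bounded polytopic state and control spaces, and independent, identically distributed noise with a density on a polytope. The game must keep all actions and supports, including those that arise from lower-dimensional sets, and a witness strategy uses one fixed input per state of the product game. Both the positive and the negative answers follow from one observation: a suffix-closed event that has positive probability somewhere has value one somewhere. No lower bound on transition probabilities is needed. A two-dimensional example shows that the guarantee fails for arbitrarily varying inputs and for full LTL.
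\end{abstract}

\section{Introduction}\label{sec:intro}

In a finite probabilistic model, almost-sure satisfaction of a temporal logic formula depends only on which transitions have positive probability \cite{BK08}. This suggests abstracting a continuous system by a finite game that records only supports of distributions. The difficulty is that a transition can be possible at infinitely many steps with summable probabilities. The game then takes it infinitely often, while the system does not.

Svore\v{n}ov\'a et al.\ \cite{S15} use such a game for linear systems with additive noise and Generalized Reactivity(1) (GR(1)) specifications. Their algorithm partitions the state space into cells. It accepts a cell if the controller wins the game from it almost surely, and rejects a cell if the two players cannot win almost surely even in cooperation. It then refines the partition and repeats. Their main result \cite[Th.~2 and~3]{S15} states that both verdicts are correct, that winning strategies of the game yield controllers, and that the algorithm returns exactly the satisfying initial states if it terminates. (There is also a journal version \cite{S17}. Our numbering and our comments on proofs refer to arXiv:1410.5387.)

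In this work, we prove this result under the conventions of Sec.~\ref{sec:problem} and~\ref{sec:abstraction}: the noise is i.i.d., strategies are measurable, and no action or support is discarded for being degenerate. The proof has one analytic step. We regard the optimal probability of an event as a function of the point \emph{to which the noise is about to be added}. This function is continuous whatever the cells and strategies are, so it attains its maximum. For a suffix-closed event of positive probability, L\'evy's zero--one law says that the maximum is one. Behavior of probability one can then be copied into the game along shortest paths.

The main simplification is that this one step settles both verdicts. The proof uses no estimate of a transition probability, no end components or recurrence classes, and no fairness condition. It also dispenses with the intermediate transition system, the polytopic operators and the progress theorem of \cite{S15}. The argument in \cite{S15} takes fewer lines, but only because the two passages between game and system are asserted, in its Prop.~3 by analogy and in its Prop.~5 by an intuitive explanation. Sec.~\ref{sec:case} shows that the same reasoning would give two false statements. We know of no earlier complete proof for this game. The progress theorem \cite[Th.~1]{S15} is a separate claim about consecutive iterations, which we neither use nor prove, see App.~\ref{app:progress}.

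This paper is closest to \cite{TA14,MMS20,MMSS24,BBBC18,NASS26}. Tkachev and Abate \cite[Th.~1]{TA14} show that a weakly continuous Markov process can stay in a compact set forever with positive probability only if the set has a non-empty absorbing subset. Our Prop.~\ref{prop:one} is a variant that allows control, general suffix-closed events and a discontinuous closed loop. Passing from positive value to value one by a zero--one law is a known idea for finite games with tail objectives \cite{C07,GH10}, and Prop.~\ref{prop:copy} is the usual shortest-path argument for finite models \cite{BK08}. Majumdar, Mallik and Soudjani \cite[Ex.~4.3]{MMS20} show that supports alone do not suffice for general continuous systems. They build a different abstraction, in which a transition counts as fair only if its probability is bounded below on the whole cell. This is extended to parity objectives in \cite{MMSS24}. Both papers work with finite input sets and stationary policies, whereas the negative verdict of \cite{S15} concerns all history-dependent strategies with a continuum of inputs. Sound abstractions of uncontrolled processes are studied through decisiveness in \cite{BBBC18}. Nazeri et al.\ \cite{NASS26} prove that systems with additive noise are almost surely fair to the rational balls contained in their successor sets, and use this to solve reach-avoid problems without abstraction.

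Sec.~\ref{sec:prelim} lists the standard facts we use and Sec.~\ref{sec:problem} states the problem. The proof is in Sec.~\ref{sec:solution}, the example is in Sec.~\ref{sec:case}, and Sec.~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We write $S^+$ and $S^\omega$ for the non-empty finite and the infinite sequences over $S$. A set $\Omega\subseteq S^\omega$ is \emph{suffix-closed} if $s_0s_1s_2\ldots\in\Omega$ implies $s_1s_2\ldots\in\Omega$.

\subsection{Probability}

We need two textbook facts.
\begin{itemize}
\item \emph{Continuity of translation} \cite[Prop.~8.5]{F99}. If $f\in L^1(\R^N)$, then $z\mapsto f(\cdot-z)$ is a continuous map from $\R^N$ to $L^1(\R^N)$.
\item \emph{L\'evy's zero--one law} \cite[Sec.~4.6]{D19}. If an event is determined by random variables $w_0,w_1,\ldots$, then its conditional probability given $w_0,\ldots,w_{t-1}$ converges almost surely to its indicator as $t\to\infty$.
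\end{itemize}

\subsection{Automata and Specifications}

As in \cite{S15}, a GR(1) formula is an LTL formula $\bigwedge_i\varphi_i\Rightarrow\bigwedge_j\psi_j$ in which each $\varphi_i$ and $\psi_j$ is recognized by a deterministic B\"uchi automaton. These automata are closed under intersection \cite{BK08}. The formula is therefore recognized by a deterministic automaton with a finite state set $Q$, an initial state $q_{\mathit{in}}$ and a \emph{B\"uchi implication} condition $(E,F)$: a run is accepting if it visits $E$ finitely often or $F$ infinitely often.

\subsection{Games}\label{sec:games}

A game has a finite set $S$ of states and finitely many dead ends. In a state $s$, Player~1 chooses an action $a$ and Player~2 then chooses a reply $b$, each from a finite non-empty set. We call $(s,a,b)$ a \emph{move}. A move has a non-empty set of \emph{successors}, one of which is drawn uniformly at random. Given $E,F\subseteq S$, a play is \emph{winning} if it meets no dead end and satisfies the B\"uchi implication condition.

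A Player~1 strategy \emph{wins almost surely} from $s$ if the play from $s$ is winning with probability one against every strategy of Player~2. Let $T_\yes$ be the set of states with such a strategy. Let $T_\coop$ be the set of states from which some pair of strategies makes the play winning with probability one.

In finite turn-based stochastic parity games, both players have pure memoryless optimal strategies \cite{CJH04}. B\"uchi implication is a parity condition, so one memoryless strategy wins almost surely from all of $T_\yes$. This fact about finite games is also used in \cite{S15}.

\section{Problem Formulation}\label{sec:problem}

The system is
\begin{equation*}
x_{t+1}=Ax_t+Bu_t+w_t ,
\end{equation*}
with states in a polytope $\X\subset\R^N$ and inputs in a polytope $\U\subset\R^M$. Polytopes are compact. The $w_t$ are independent copies of a random vector $w$ whose density $f$ is positive on a polytope $\W$ and zero elsewhere. A control strategy is a Borel map $C\colon\X^+\to\U$. A trace that leaves $\X$ \emph{stops} and violates the specification. Independence, measurability and the treatment of such traces are implicit in \cite{S15}.

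\begin{problem}[\cite{S15}]\label{problem}
Let $\varphi$ be a GR(1) formula over finitely many linear predicates on $\X$. Determine the set $\X_\init$ of initial states from which some control strategy satisfies $\varphi$ with probability one, together with such strategies.
\end{problem}

\noindent\textbf{Approach overview.} We always argue from the system to the game. Prop.~\ref{prop:one} raises positive probability to value one, and Prop.~\ref{prop:copy} lets the players imitate repeated visits that have probability one. For the positive verdict we apply Prop.~\ref{prop:one} to the event that the controller fails. For the negative verdict we apply it to the event of avoiding $E$ and $T_\coop$ forever.

\section{Solution}\label{sec:solution}

\subsection{Abstraction}\label{sec:abstraction}

We recall the product game of \cite[Sec.~4.1 and~4.2]{S15}. Let $\{\X_i\}_{i\in I}$ be any finite partition of $\X$ into Borel cells on which the predicates are constant. Partition $\R^N\setminus\X$ into finitely many Borel \emph{outer} cells. We let the automaton for $\varphi$ read cells, with transition function $\delta\colon Q\times I\to Q$. The \emph{support} of a point $x$ and an input $u$ is
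\[
J(x,u)=\{j\mid \Prob(Ax+Bu+w\in\X_j)>0\},
\]
where $j$ ranges over all cells, outer ones included.

\medskip
\noindent\textbf{Game construction.} The set of states is $S=I\times Q$, and the pairs $(j,q)$ with an outer cell $j$ are dead ends. We identify $E,F$ with $I\times E$ and $I\times F$. The actions in $(i,q)$ are the blocks of a finite partition of $\U$. In \cite{S15}, two inputs share a block if they can lead from $\X_i$ to the same cells, but the choice of partition plays no role below. The replies to an action $a$ are the elements of
\[
\Supp(\X_i,a)=\{J(x,u)\mid x\in\X_i,\ u\in a\},
\]
and reply $J$ has the successors $J\times\{\delta(q,i)\}$. No non-empty set is discarded here for being lower-dimensional; App.~\ref{app:lower} explains why. The two verdicts are
\[
\X_\yes=\bigcup_{(i,q_{\mathit{in}})\in T_\yes}\X_i,
\qquad
\X_\no=\bigcup_{(i,q_{\mathit{in}})\in S\setminus T_\coop}\X_i .
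\]
Iteration $n$ of the algorithm computes these sets, denoted $\X^n_\yes$ and $\X^n_\no$, for its current partition. The algorithm terminates if they cover $\X$, and refines the partition otherwise.

\medskip
\noindent\textbf{From traces to moves.} A \emph{configuration} is a pair $c=(x,q)\in\X\times Q$. If $x\in\X_i$, it projects to the state $[c]=(i,q)$. Running the automaton along a trace gives configurations $c_t=(x_t,q_t)$ and states $s_t=[c_t]$, where $q_{t+1}=\delta(q_t,i)$ for $x_t\in\X_i$. A trace that stops ends in the corresponding dead end. We let control strategies read configurations, which adds no power because the automaton is deterministic. A trace from $(x,q_{\mathit{in}})$ satisfies $\varphi$ exactly when $s_0s_1\ldots$ is winning.

A configuration $c=(x,q)$ and an input $u$ determine the move $m(c,u)=([c],a,J(x,u))$, where $a$ is the action containing $u$. By the definition of supports,
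\begin{equation}\label{eq:link}
\text{given the past, the values of $s_{t+1}$ of positive probability are the successors of $m(c_t,u_t)$.}
\end{equation}
This is the only link between the system and the game that we use.

For a Borel set $\Omega\subseteq S^\omega$, let $\Prob^C_c(\Omega)$ be the probability that the trace from $c$ under $C$ never stops and $s_0s_1\ldots\in\Omega$. Put $\Prob^C_{(y,q)}(\Omega)=0$ for $y\notin\X$. By Fubini's theorem, this probability is a Borel function of the starting point.

\subsection{Game analysis}

Suppose that a non-empty compact set $K_s\subseteq\U$ is given for each $s\in S$. Call a control strategy \emph{admissible} if it maps every sequence $c_0\ldots c_t$ into $K_{[c_t]}$. We will only need singletons and $K_s=\U$.

\begin{proposition}\label{prop:one}
Let $\Omega\subseteq S^\omega$ be Borel and suffix-closed. Let $Y$ be the set of configurations $c$ with $\sup_C\Prob^C_c(\Omega)=1$, where $C$ ranges over admissible strategies.
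\begin{enumerate}
\item[(a)] If $\Prob^C_c(\Omega)>0$ for some $c$ and some admissible $C$, then $Y\neq\emptyset$.
\item[(b)] Every $c\in Y$ has an input under which the next configuration is almost surely in $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $z\in\R^N$ and $q\in Q$, consider the value of $\Omega$ from the random start $(z+w,q)$,
\[
h(z,q)=\sup_{C\text{ admissible}}\int \Prob^C_{(y,q)}(\Omega)\,f(y-z)\,dy .
\]
Since $|h(z,q)-h(z',q)|\le\|f(\cdot-z)-f(\cdot-z')\|_1$, the function $h$ is continuous. It vanishes for $z$ outside the bounded set $\X-\W$, so it attains its maximum. Moreover,
\begin{equation}\label{eq:full}
h(z,q)=1\quad\Longrightarrow\quad (z+w,q)\in Y\text{ almost surely.}
\end{equation}
Indeed, take strategies $C_n$ that approach the supremum and put $g(y)=\sup_n\Prob^{C_n}_{(y,q)}(\Omega)$. Then $g(z+w)$ is at most one and has expectation one, so it equals one almost surely.

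Now let $C$ be admissible. If the trace has not stopped by time $t$, then
\begin{equation}\label{eq:bound}
\Prob^C_c(\Omega\mid w_0,\ldots,w_{t-1})\le h(Ax_t+Bu_t,\,q_{t+1}).
\end{equation}
This holds because $s_0s_1\ldots\in\Omega$ implies $s_{t+1}s_{t+2}\ldots\in\Omega$, the continuation of $C$ after the fixed history $c_0\ldots c_t$ is admissible, and $w_t,w_{t+1},\ldots$ are independent of that history.

(a) By L\'evy's law, the left side of (\ref{eq:bound}) tends to one on an event of positive probability. Hence $\max h=1$, and (\ref{eq:full}) gives $Y\ne\emptyset$.

(b) Let $c=(x,q)\in Y$. Take $t=0$ in (\ref{eq:bound}), where $q_1$ depends only on $c$, and take the supremum over $C$. This gives $\sup_{u\in K_{[c]}}h(Ax+Bu,q_1)=1$. By compactness some $u$ attains the supremum, and (\ref{eq:full}) applies.
\end{proof}

Given a starting configuration and a control strategy, call a move \emph{used} if, for some $t$, it equals $m(c_t,u_t)$ with positive probability.

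\begin{proposition}\label{prop:copy}
Let $V\subseteq S$, and suppose that the trace from $c$ under $C$ almost surely never stops and visits $V$ infinitely often. Then the players have strategies under which the play from $[c]$ makes only used moves, meets no dead end, and almost surely visits $V$ infinitely often.
\end{proposition}

\begin{proof}
Let $R\subseteq S$ be the set of states that the trace visits with positive probability. By (\ref{eq:link}), and since the trace does not stop, all successors of a used move lie in $R$. Almost every trace follows used moves and returns to $V$ forever. So from each $s\in R$, some path of positive length leads to $V$ along used moves. Let the players choose in $s$ the first move of a shortest such path. The result is a finite Markov chain on $R$ in which $V$ is reachable from every state. It visits $V$ infinitely often almost surely.
\end{proof}

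\noindent\textbf{Satisfying states.} For a memoryless Player~1 strategy $\sigma$, fix an arbitrary input $\bar u(s)\in\sigma(s)$ for each $s\in S$. Let $C_\sigma$ be the control strategy $u_t=\bar u(s_t)$. Its only memory is the automaton state.

\begin{proposition}\label{prop:yes}
If $\sigma$ wins almost surely from $[c]$, then the trace from $c$ under $C_\sigma$ is almost surely winning.
\end{proposition}

\begin{proof}
Let $T$ be the set of states from which $\sigma$ wins almost surely. For $s\in T$, every successor of a move $(s,\sigma(s),J)$ lies in $T$, since Player~2 can reach it with positive probability. By (\ref{eq:link}), the trace from $c$ almost surely stays in $T$ forever.

Let $\Omega$ be the suffix-closed set of sequences in $(T\setminus F)^\omega$ that visit $E$ infinitely often. Suppose that the trace loses with positive probability. Then for some $n$ we have $s_ns_{n+1}\ldots\in\Omega$ with positive probability. By the Markov property, $\Omega$ has positive probability under $C_\sigma$ from some configuration. For $K_s=\{\bar u(s)\}$, the only admissible strategy is $C_\sigma$, so Prop.~\ref{prop:one}(a) gives a configuration $c'$ with $\Prob^{C_\sigma}_{c'}(\Omega)=1$.

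Every move used from $c'$ has the form $(s,\sigma(s),J)$ with $s\in T\setminus F$. By Prop.~\ref{prop:copy} with $V=E$, Player~2 can play against $\sigma$ from $[c']$ so that $F$ is never visited and $E$ is almost surely visited infinitely often. This contradicts $[c']\in T$.
\end{proof}

\noindent\textbf{Non-satisfying states.} Here the control strategy is arbitrary.

\begin{proposition}\label{prop:no}
If the trace from $c$ under some control strategy $C$ is almost surely winning, then $[c]\in T_\coop$.
\end{proposition}

\begin{proof}
Let $D=S\setminus(E\cup T_\coop)$, and apply Prop.~\ref{prop:one} with $\Omega=D^\omega$ and $K_s=\U$. The projection $[Y]$ of $Y$ is contained in $D$. By part (b) and (\ref{eq:link}), each state of $[Y]$ has a move whose successors all lie in $[Y]$. With these moves the players avoid $E$ forever and win, so $[Y]\subseteq T_\coop$. Since $D$ and $T_\coop$ are disjoint, $Y$ is empty. By part (a), $D^\omega$ has probability zero from every configuration under every strategy.

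This applies in particular to the continuations of $C$ after any history. Hence the trace from $c$, which does not stop, almost surely visits $E\cup T_\coop$ infinitely often. Being winning, it visits $V=F\cup T_\coop$ infinitely often. Let the players follow Prop.~\ref{prop:copy} until they reach $T_\coop$, and then switch to a pair of strategies that wins almost surely from there. Almost every play that never reaches $T_\coop$ visits $F$ infinitely often and is winning too. Thus $[c]\in T_\coop$.
\end{proof}

\subsection{Correctness}

We now obtain Th.~2 and~3 of \cite{S15}, for the system of Sec.~\ref{sec:problem} and the game of Sec.~\ref{sec:abstraction}.

\begin{theorem}[Soundness]\label{th:sound}
In every iteration $n$, we have $\X^n_\yes\subseteq\X_\init$ and $\X^n_\no\subseteq\X\setminus\X_\init$. If $\sigma$ is a memoryless strategy that wins almost surely from $T_\yes$ in the game of that iteration, then the finite-memory control strategy $C_\sigma$ satisfies $\varphi$ almost surely from every point of $\X^n_\yes$.
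\end{theorem}

\begin{proof}
Such a $\sigma$ exists by Sec.~\ref{sec:games}. Apply Prop.~\ref{prop:yes} and~\ref{prop:no} to the configurations $(x,q_{\mathit{in}})$.
\end{proof}

\begin{theorem}[Partial Correctness]\label{th:partial}
If the algorithm terminates in iteration $n$, then $\X_\init=\X^n_\yes$. This set and the strategy $C_\sigma$ from the last game solve Problem~\ref{problem}.
\end{theorem}

\begin{proof}
Th.~\ref{th:sound} gives $\X^n_\yes\subseteq\X_\init\subseteq\X\setminus\X^n_\no$. Termination means that $\X\setminus\X^n_\no\subseteq\X^n_\yes$.
\end{proof}

\begin{remark}\label{rem:general}
Any finite-memory almost-sure winning strategy can replace $\sigma$, since it becomes memoryless once its memory is included in $Q$. The proofs use only that $\X$ is bounded and Borel, and not that it is a polytope. Linearity is not needed either: $Ax+Bu$ can be replaced by any Borel function of $(x,u)$ that is continuous in $u$.
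\end{remark}

\section{Case study}\label{sec:case}

The proof uses fixed inputs in Prop.~\ref{prop:yes} and the form of the acceptance condition in Prop.~\ref{prop:no}. One example, which is not needed for the proof, shows that neither can simply be dropped. Let $\X=[0,2]\times[0,3]$ and $\U=[0,1]$, let $w$ be uniform on $[0,1]^2$, and let
\[
x_{t+1}(1)=u_t+w_t(1),\qquad x_{t+1}(2)=x_t(1)+w_t(2).
\]
No trace leaves $\X$. Write $\alpha$ for $x(1)>1$ and $\beta$ for $x(2)>2$, and take the four cells that they define. Consider the GR(1) formula $\varphi=(\mathbf{GF}\alpha\Rightarrow\mathbf{GF}\beta)$, where $\mathbf{GF}$ means ``infinitely often''.

In every cell, the actions of \cite{S15} are $\{0\}$, $(0,1)$ and $\{1\}$. From a point satisfying $\alpha$, the next point satisfies $\beta$ with probability $x(1)-1>0$. So in the game, every move from an $\alpha$-cell leads to a $\beta$-cell with probability at least $1/4$. Hence $\varphi$ holds almost surely in the game under \emph{all} pairs of strategies.

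In the system, apply the inputs $u_t=1/(t+2)$, which all belong to the action $(0,1)$. The events ``$\alpha$ holds at time $t+1$'' are independent and have probabilities $u_t$, whose sum diverges. The event ``$\beta$ holds at time $t+2$'' has probability
\[
\Prob\big(w_t(1)+w_{t+1}(2)>2-u_t\big)=u_t^2/2,
\]
which is summable. By the Borel--Cantelli lemmas, $\varphi$ \emph{fails} almost surely from every initial state.

This has two consequences. First, it is not enough to choose at each step some input from the winning action, which is all that the proof of \cite[Prop.~3]{S15} specifies. Second, the system can satisfy the LTL formula $\neg\varphi$ almost surely, although it has probability zero in the game even under cooperation. So the negative verdict does not survive the extension to full LTL suggested in \cite[Sec.~5]{S15}. The explanation given for \cite[Prop.~5]{S15} does not distinguish $\neg\varphi$ from a GR(1) formula.

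\section{Conclusion and future work}\label{sec:conclusion}

We derived both verdicts of the algorithm of \cite{S15}, for GR(1) specifications and i.i.d.\ noise with a density, from the maximum of one continuous function. The proof applies to every partition that respects the predicates, so it covers any refinement heuristic. Sec.~\ref{sec:case} shows that cooperative analysis of the same game cannot reject initial states for general LTL formulas. It remains to determine what finite information about the rates of vanishing probabilities would be enough for that.

\appendix

\section{Lower-dimensional polytopes}\label{app:lower}

Our actions and supports follow the definitions given in words in \cite[Sec.~4.1]{S15}. That paper also has a convention that a polytope of less than full dimension counts as empty. For sets of next states, this agrees with our use of positive probability.

If the convention is also applied to actions, or to the set of points that produce a support, then the negative verdict becomes false. Take the system of Sec.~\ref{sec:case}. The specification $1/2<x_1(1)\le3/2$ can be met almost surely from every point, but only with the one-point action $\{1/2\}$. The specification $1/2<x_1(2)\le3/2$ can be met almost surely exactly from the segment $x(1)=1/2$. Deleting that action, or the supports produced only on that segment, would make the game reject all of $\X$.

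Deleting such supports, while keeping all actions, affects only a null set of initial states. Suppose that the cells are convex with non-empty interior, and that every point producing a deleted move lies in a Borel null set $\Z$. Our proofs require only that each $m(c,u)$ is a move of the game; additional replies do no harm. A trace almost surely avoids $\Z$ after time zero. By Rem.~\ref{rem:general}, the proofs therefore apply with $\X\setminus\Z$ in place of $\X$, and both verdicts are correct outside $\Z$.

The positive verdict remains correct on $\Z$ as well. Let $x\in\X_i\cap\Z$, where $\sigma$ wins almost surely from $s=(i,q_{\mathit{in}})$. Continuity of translation gives $J(x,\bar u(s))\subseteq J(x',\bar u(s))$ for all $x'\in\X_i\setminus\Z$ close enough to $x$. Thus the first step from $x$ almost surely leads outside $\Z$ and to a state from which $\sigma$ wins almost surely.

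\section{Progress}\label{app:progress}

Th.~1 of \cite{S15} states that $\X^n_\yes$ and $\X^n_\no$ grow with $n$, on the ground that each partition refines the previous one. Refinement alone does not imply this, because the actions are recomputed for the smaller cells.

Let $x_{t+1}=-x_t/2+u_t+w_t$ with $\X=[-4,6]$, $\U=[1,5/2]$ and $\W=[0,1]$, so that no trace leaves $\X$. The goal is to reach $x>2$, and the cells are $[-4,2]$, $(2,5]$ and $(5,6]$. In the first cell, the inputs that can lead above $5$ form the action $(2,5/2]$. Each support of this action contains a goal cell, so the first cell is accepted. Now split off the cell $[0,2]$. Its actions are $\{1\}$ and $(1,5/2]$. Each has a support consisting of $[0,2]$ alone, produced by $x=2$ with $u=1$ and $u=3/2$, respectively. Player~2 can thus stay in $[0,2]$ forever, and this cell is no longer accepted.

We do not claim that the heuristic of \cite{S15} makes this particular split. In any case, the unions $\bigcup_{k\le n}\X^k_\yes$ and $\bigcup_{k\le n}\X^k_\no$ grow with $n$, and by Th.~\ref{th:sound} they are correct verdicts for every heuristic.

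\end{document}
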